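# Border Defense Without Commitment Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers $N$ pursuers who defend a straight border against $N$ slower evaders in a half plane without obstacles. The players have simple motion, capture is point capture, and each pursuer captures at most one evader. When the pursuers commit to an initial assignment, the game is known to reduce to bipartite matching. It is shown that, without commitment and with $N$ part of the input, deciding the winner is EXPTIME-hard. Consequently, for some $c>0$, no deterministic algorithm decides all instances of bit length $n$ in time $O(2^{n^c})$. No unproved complexity assumption is used. The result holds when all evaders have any fixed rational speed $\alpha\in(0,1)$ and the pursuers' speeds lie in an arbitrarily short fixed interval ending at $1$. The hard states are specified to exponentially fine accuracy, and the winner is stable at that accuracy. The version with a promised safety margin and deadline is EXPTIME-complete. With one additional pursuer of speed $2$ and one additional evader, the Value on the pursuers' winning region is EXPTIME-hard to approximate within any constant factor.

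## I. Introduction

Conflicts between teams of pursuers and evaders are naturally posed as differential games [1]. Grid methods for the associated Hamilton-Jacobi-Isaacs equation [2] have a cost that is exponential in the number of players. A basic question is whether this curse of dimensionality belongs to the method or to the game. With simple motion and no obstacles there is reason to blame the method, because small engagements can be solved in closed form.

Much of the literature builds on such small engagements. Reference [3] combined one-on-one outcomes by maximum matching, and [4], [5] matched coalitions of pursuers to evaders. The recent paper [6] derived the bounds on coalition size from Helly's theorem. For perimeter defense, [7] developed strategies in which a defender is released from one engagement and then takes up another.

Garcia, Casbeer, Von Moll, and Pachter [8] formulated the Border Defense Differential Game (BDDG) and solved it in closed form for pursuers who commit to their initial assignment. For teams of equal size, their solution takes one run of the Hungarian algorithm. For pursuers who may switch targets, they obtained a lower bound on the payoff and observed that switching can enlarge the winning region. They left the solution of that game open.

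The closest hardness results are the following. Reif and Tate [9] proved that a pursuit game among polyhedral obstacles in three dimensions is hard for exponential time. Cops and Robbers on graphs is EXPTIME-complete [10], and a multi-player escape game on one-dimensional domains is PSPACE-hard [11]. In these results the environment carries the computation. Reference [5] proved NP-hardness of a constrained matching problem that arises in coalition assignment. That result concerns a class of strategies, and not the winner of the differential game.

This paper shows that the BDDG without commitment has no efficiently computable exact solution. For teams of equal and unbounded size, deciding whether the border can be defended is EXPTIME-hard (Theorem 4). The same question with commitment is decidable in polynomial time, so the two games are separated unconditionally. The evaders may be identical and the pursuers arbitrarily close to identical. The result concerns worst-case states given to polynomially many bits. It does not exclude efficient solutions at a coarse accuracy.

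Since the half plane is empty, the players themselves must store the state of the computation. The main new ingredient is a 4 vs. 4 engagement that acts as a rewritable memory. The evaders can force any three of its pursuers to choose between two targets, but they cannot force all four. Releasing a pursuer erases its choice, and this can be repeated exponentially many times. We use these engagements to simulate the pebble game of Atserias and Dalmau [12], which Berkholz [13], building on Kolaitis and Panttaja [14], proved EXPTIME-complete. We also use parallel navigation [15], extremal aiming [16], noncrossing partitions [17], and the standard device of replacing a Boolean variable by a parity of several variables.

Section II defines the game. Section III analyzes the 4 vs. 4 engagement, and Section IV proves the main theorem. Section V gives examples, Section VI treats the Value, and Section VII concludes. The Appendix contains a static construction and the matching upper bound.

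## II. The Game

Pursuers $P_1,\dots,P_N$ and evaders $E_1,\dots,E_N$ move in the half plane $y\ge0$. The border is the $x$-axis. A player and its position share one symbol, and $\mathbf x$ is the vector of all positions. Velocities are measurable and satisfy

$$|\dot P_i|\le v_{P_i},\qquad |\dot E_j|\le v_{E_j},\qquad 0<v_{E_j}<v_{P_i}\quad\text{for all }i,j. \tag{1}$$

The strategies in the hardness proof use full speed, so that proof also applies when only headings are controlled.

A pursuer located at the same point as an evader may capture it, and both then leave the game. No assignment is declared in advance. A *breach* occurs when an uncaptured evader touches the border. The pursuers win if they capture every evader in finite time without a breach.

The pursuers use nonanticipative strategies, and $\mathcal R_P$ is the set of states from which they have a winning one. The evaders *can force a breach* if they can produce one against all pursuer controls while updating their headings at regularly spaced instants, using only the positions observed so far. This implies $\mathbf x\notin\mathcal R_P$. On $\mathcal R_P$ the payoff is that of [8]:

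$$V(\mathbf x)=\sup_{\text{winning strategies}}\ \inf_{\text{evader controls}}\ \sum_j(\text{height at which }E_j\text{ is captured}). \tag{2}$$

*Apollonius circle.* For a pursuer $P$ and an evader $E$ above the border, let $a=v_E/v_P$ and $d=|E-P|$. The points that $E$ can reach no later than $P$ form a disc. If its center has height $y_c$ and its radius is $r$, its lowest point has height

$$\underline y=y_c-r=\frac{y_E-a^2y_P-ad}{1-a^2}. \tag{3}$$

The difference of the squared arrival times at a border point is

$$\Delta_{PE}(x)=\frac{|(x,0)-E|^2}{v_E^2}-\frac{|(x,0)-P|^2}{v_P^2},
\qquad \min_x\Delta_{PE}=(v_E^{-2}-v_P^{-2})(y_c^2-r^2). \tag{4}$$

We say that $P$ *dominates* $E$ if $\min\Delta_{PE}>0$, or equivalently if $\underline y>0$. The following facts are classical.

**Theorem 1.**

(a) *If the dominance graph has a perfect matching, the pursuers win. They can keep each evader at or above the initial height $\underline y$ of its pair and capture it within time $d/(v_P-v_E)$.*

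(b) *Let $U$ be a set of pursuers and $Z$ a set of evaders. Suppose that each $E\in Z$ has a border point at which $\Delta_{PE}<0$ for all $P\in U$. If these evaders run straight to their points, no member of $U$ captures a member of $Z$. In particular, a breach occurs if $|U|+|Z|>N$.*

*Proof.* (a) Scale time so that $v_P=1$. Let $w=\dot E$ and $e=(E-P)/d$. The pursuer uses $\dot P=w+\lambda e$, with $\lambda>0$ chosen so that $|\dot P|=1$. Then $e$ is constant and $\dot d=-\lambda\le-(1-a)$. The derivative of $(1-a^2)\underline y$ is $a\lambda$ plus the vertical component of $(1-a^2)w-a^2\lambda e$. It is nonnegative because

$$a^2\lambda^2-|(1-a^2)w-a^2\lambda e|^2=(1-a^2)(a^2-|w|^2)\ge0.$$

The pursuer always heads for the point $E+(d/\lambda)w$ of the Apollonius disc, so it stays in the half plane.

(b) A faster pursuer that met $E$ on its path could accompany it to its border point, contrary to $\Delta_{PE}<0$. Only $N-|U|$ pursuers are therefore available against $Z$. $\square$

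## III. 4 vs. 4 Differential Game

A *cell* consists of pursuers $P_i$ and evaders $E_i$, $i\in\mathbb Z_4$. It has eight *cell pairs*, indexed by $\mathbb Z_8$. Pair $2i$ is $(P_i,E_i)$ and pair $2i+1$ is $(P_i,E_{i+1})$. Thus every player belongs to one even pair and one odd pair.

Each pair $e$ has a *margin* $g_e$, which is positive when the pursuer is ahead. Evader $E_i$ has a control $z_i\in[-1,1]$ and pursuer $P_i$ has a control $p_i\in[-1,1]$. The dynamics $\dot g=f(z,p)$ are

$$\dot g_{2i}=(1-z_i)^2-(1-p_i)^2,\qquad
\dot g_{2i+1}=(1+z_{i+1})^2-(1+p_i)^2. \tag{5}$$

In words, a player with control $z$ has *loss* $(1-z)^2$ on its even pair and $(1+z)^2$ on its odd pair. Section IV-C obtains (5) from (1) in a small-angle limit.

The evaders can depress the two margins of a pursuer, since

$$\dot g_{2i}+\dot g_{2i+1}\le 2(z_{i+1}-z_i)+z_i^2+z_{i+1}^2. \tag{6}$$

Once this sum is negative, the pursuer must give up one of its pairs. The next theorem shows that the pursuers can choose freely which pair to give up, and that at most three of them need to give up a pair at one time.

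Place the eight pairs in order on a circle, so that the players are the arcs between them. Call $g$ *balanced* if $\mathbb Z_8$ can be partitioned into blocks with disjoint convex hulls, such that each block has elements of only one parity and the margins in each block sum to zero. The balanced vectors form a finite union of subspaces.

**Theorem 2.** *Let $g$ be balanced, with no pursuer having two negative pairs, and let $z$ be given. Mark the negative pairs. There is a procedure that presents pursuers without a marked pair, one at a time, to an outside agent, who marks one of the presented pursuer's pairs. Whatever the agent does, the procedure ends with at most three marked pairs and with a control $p$ such that, for all small $\theta>0$, the vector $g+\theta f(z,p)$ is balanced and all its negative pairs are marked.*

*Proof.* Take a partition that balances $g$, and split off every pair with $g_e=0$ as a singleton. The convex hulls of the blocks cut the disc into regions. Around each region, players alternate with blocks. Since each block has one parity, pursuers alternate with evaders.

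A *side* is the part of a block between two consecutive players of a region. Label it by the pair at which the pursuer's arc meets the block. Its *rate* is the evader's loss minus the pursuer's loss, both taken for the parity of the block. The derivative of a block sum is the total rate of the block's sides. In particular, the side of a singleton $e$ has rate $\dot g_e$.

Suppose that a region has more than two players. Choose a pursuer $P$ in it for which the control of the evader across its even side is at least the control of the evader across its odd side. One exists, because these differences sum to zero around the region. *Release* one side of $P$ by the following rule.

- If $P$ has a negative pair, release the side with that label.
- Otherwise, if $P$ has a positive pair, release a side with such a label.
- Otherwise, present $P$ to the agent and release the side labelled by the newly marked pair.

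Let $a$ be the released side and $b$ the other side of $P$. Let $E$ be the evader across $b$, and let $c$ be the other side of $E$. Give $P$ the control of $E$. Then $b$ has rate zero. By (5) and the choice of $P$, the rate of $a$ is nonpositive.

Now merge the blocks of $a$ and $c$. They are distinct, have the same parity, and border the same region, so the new partition still balances $g$. The merger cuts off a region containing only $P$ and $E$, in which both rates are zero. In the remaining region it replaces $a,b,c$ by one side. This side has the label of $c$, and its rate is the sum of the rates of $a$ and $c$, which is at most the former rate of $c$.

Repeat until every region has two players, and let each remaining pursuer copy the evader in its region. All final rates are zero. Hence all final block sums have derivative zero, and $g+\theta f(z,p)$ is balanced.

A label that is never released ends with rate zero, and mergers only lowered its rate. Its original rate was therefore nonnegative. A zero pair is released only if it is marked, so unmarked zero pairs do not decrease. Positive pairs stay positive for small $\theta$.

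It remains to count the marks. There are four final regions. A block with $j$ elements adds $j-1$ regions to the disc, so there are five final blocks. We claim that each contains an unmarked pair. A block with a nonzero margin has a positive margin, and that pair is unmarked. A block made from $j$ zero singletons underwent $j-1$ mergers, so exactly $j-1$ of its labels were released and one is unmarked. Thus at most $8-5=3$ pairs are marked. $\square$

**Remark 1.** The pursuers' controls in this proof are a permutation of the evaders' controls, so the total margin is conserved. By (6), evaders who move slowly concede almost nothing. This absence of drift allows a cell to be rewritten many times.

## IV. Multi-Agent Differential Game

### A. Encoding a pebble game

The $k$-pebble game on a 3-CNF formula $\Gamma$ with $n_\Gamma$ variables starts from the empty partial assignment. In each round, Spoiler erases values so that at most $k-1$ remain and names an unassigned variable. Duplicator then gives that variable a value. Spoiler wins if a clause is ever falsified, and Duplicator wins otherwise.

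We use the following result [13, Theorem 1 and Lemma 6]: *given $\Gamma$ and $k$, deciding the winner is EXPTIME-complete.*

If Spoiler wins, he can do so within $3^{n_\Gamma}$ rounds, since he never needs to repeat a position. If Duplicator wins, her winning positions form a nonempty family $\mathcal F$ with three properties:

- It is closed under restriction.
- No member falsifies a clause.
- Every member with fewer than $k$ values extends within $\mathcal F$ to any further variable.

We may assume $26\le k\le n_\Gamma$. Indeed, $k$ can be capped at $n_\Gamma$, and an instance with $k<26$ can be solved in polynomial time and replaced by a fixed instance with the same winner.

A *slot* is an element of $\mathbb Z_k$, and a *window* is a set of three consecutive slots. Two slots are *distant* if no window contains both. A *question* is a pair (slot, variable). For every set of four questions whose slots lie in a common window, create one cell. Its four pursuers are *shares* of the four questions, one for each. There are polynomially many cells, and questions in distant slots have no cell in common.

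Let $\mathcal N$ be a set of cell pairs. A pursuer *shows* $0$ if its even pair is in $\mathcal N$, and shows $1$ if its odd pair is in $\mathcal N$. A question shows $b$ if one can select a shown bit from each of its shares so that the sum is $b$ modulo $2$. Call $\mathcal N$ *fatal* if one of the following holds:

1. Some pursuer shows both bits.
2. Two questions about the same variable, in distant slots, show different bits.
3. At most three questions, in pairwise distant slots, show values that falsify a clause.

Suppose that Duplicator wins. Call $\mathcal N$ *safe* if no pursuer shows both bits, at most three pursuers in each cell show a bit, and some $\sigma\in\mathcal F$ contains all the values shown by questions. The empty set is safe, subsets of safe sets are safe, and safe sets are not fatal.

Safe sets also have an *extension property*: if a pursuer shows no bit and at most two others in its cell do, then one of its pairs can be added safely. This is clear unless the addition makes the pursuer's question show a bit. In that case, after the addition, each window contains at most three questions that show bits, because four would fill a cell. Each question lies in three of the $k$ windows, so at most $k$ questions show bits. Restrict $\sigma$ to the variables of the at most $k-1$ earlier questions. Extend it to the new variable if necessary, and choose the pair that gives the required parity.

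### B. The dominance pattern

The next theorem converts fatality into a failure of Hall's matching condition. Each player is given a quadratic polynomial $Q$, which will determine its arrival times at the border. A pursuer-evader pair $e$ is *critical* if $Q_E-Q_P$ has a double root, denoted by $X_e$.

**Theorem 3.** *In polynomial time one can construct $N$ pursuers and $N$ evaders, including all the cells, and give each player a quadratic $Q$ with leading coefficient $K\ge1$. The coefficients are polynomially bounded and computable to any polynomial number of bits. All evaders have $K=\Lambda$, and the ratio $K/\Lambda$ for pursuers can be made smaller than any prescribed constant. The following properties hold.*

(i) *Every cell pair is critical. Each cell has a number $\kappa\ge1/(4\Lambda)$ such that $K(X_e-X_{e'})^2=4\kappa$ for each of its players, where $e,e'$ are that player's cell pairs.*

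(ii) *All other critical pairs belong to* switches, *which are disjoint from one another and from the cells. A switch consists of identical evaders and several* families *of identical pursuers. Each of its pursuers is critical with each of its evaders. The roots of different families differ by at least $\Lambda^{-2}$.*

(iii) *Each evader has a nonempty, polynomially bounded interval $I_E$ that contains the roots of its critical pairs. Every noncritical pair is either* covered, *meaning $Q_E-Q_P\ge1/\Lambda$ everywhere, or* uncovered, *meaning $Q_E-Q_P\le-1/\Lambda$ on $I_E$.*

(iv) *Call a set of players $\mathcal N$-free if it contains no covered pair, no cell pair outside $\mathcal N$, and no switch evader together with members of two families of its switch. Every $\mathcal N$-free set has at most $N+1$ players. One with $N+1$ players exists if and only if $\mathcal N$ is fatal. In that case it can be chosen so that no two of its cell pairs share an evader.*

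*Proof.* See Appendix A. $\square$

### C. The initial state

Fix rationals $\alpha\in(0,1)$ and $\beta\in(0,1-\alpha)$. Let $L_-$ and $L_+$ be the smallest and largest values of $\Lambda(X_e-X_{e'})^2$ over distinct roots of a common switch. Put

$$R=3^{n_\Gamma}+3,\qquad T_1=162R^2,\qquad H=L_+T_1+1,\qquad T_2=\lceil(4H+8)/L_-\rceil .$$

Let $\varepsilon$ be a small power of $1/2$. All constants in the $O(\cdot)$ terms of this section are independent of $\varepsilon$ and are bounded by fixed polynomials in $N$, $\Lambda$, $H$, and $T_2$. Hence a value $\varepsilon=2^{-\mathrm{poly}(|\Gamma|)}$ is small enough for every estimate.

Set $\nu=(\alpha^{-2}-1)/\Lambda$. Give a player with polynomial $Q$ the speed $v=(1+\nu K)^{-1/2}$. Every evader has speed $\alpha$. By taking $K/\Lambda$ small, we ensure that every pursuer has speed in $(1-\beta/2,1)$. Define the player's *reference point* $(\bar x,\bar y)$, with $\bar y>0$, by the identity

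$$\frac{(x-\bar x)^2+\bar y^2}{v^2}=(1+x)^2+\nu\varepsilon^2Q(x/\varepsilon). \tag{7}$$

Comparing coefficients gives

$$(\bar x,\bar y)=\big(-v^2,\;v\sqrt{1-v^2}\big)+O(\varepsilon). \tag{8}$$

At the reference points $\bar P,\bar E$ of any pair,

$$\Delta_{PE}(\varepsilon X)=\nu\varepsilon^2(Q_E-Q_P)(X). \tag{9}$$

Let $u(X)$ be the unit vector from a player's reference point toward $(\varepsilon X,0)$. The player *aims at* $X$ if its velocity is $vu(X)$. By (8), the direction angle of $u(X)$ has derivative $\varepsilon\sqrt{\nu K}+O(\varepsilon^2)$. Therefore

$$1-\langle u(X),u(X')\rangle=\tfrac12\nu\varepsilon^2K(X-X')^2+O(\varepsilon^3). \tag{10}$$

For a critical pair $e=(P,E)$, let $\kappa_e$ be the number $\kappa$ of its cell, or $1$ for a switch pair. Define its margin by

$$g_e=\frac{2}{\kappa_e\nu\varepsilon^5}\left(\frac{\langle u_P(X_e),P-\bar P\rangle}{v_P}-\frac{\langle u_E(X_e),E-\bar E\rangle}{v_E}\right). \tag{11}$$

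To obtain the initial state, start from the reference points. Advance each cell pursuer in one of its directions $u(X_e)$ until its two margins are $1+O(\varepsilon)$. Advance each switch evader in the same way until its margins are $-H+O(\varepsilon)$. These displacements are $O(\varepsilon^5)$.

Use the scaled time $s=t/\varepsilon^3$, and call $0\le s\le T_2$ the *opening*. During the opening every player stays within $O(\varepsilon^3)$ of its reference point. By (8), no capture or breach occurs then. Two further facts hold throughout the opening.

**(F1) Signs.** *In a covered pair, and in a critical pair with $g_e\ge1/2$, the pursuer dominates and $\underline y\ge\varepsilon^6$. In an uncovered pair, $\Delta_{PE}(\varepsilon X)<0$ for all $X\in I_E$. In a critical pair with $g_e\le-1/2$, we have $\Delta_{PE}(\varepsilon X_e)<0$.*

For noncritical pairs, the gap $\nu\varepsilon^2/\Lambda$ in (9) exceeds the $O(\varepsilon^3)$ effect of the displacements. For a critical pair, let $\tau_e=1+O(\varepsilon)$ be the common arrival time at $(\varepsilon X_e,0)$ from the reference points. Expanding (4) gives

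$$\Delta_{PE}(\varepsilon X_e)=\kappa_e\nu\varepsilon^5\tau_e\,g_e+O(\varepsilon^6).$$

The derivative of $\Delta_{PE}$ at this point is $O(\varepsilon^3)$, so $\min\Delta_{PE}$ satisfies the same estimate. The bound on $\underline y$ now follows from (4).

**(F2) Rates.** *The derivative $dg_e/ds$ is the evader's loss minus the pursuer's loss, where a player with velocity $w$ has loss*

$$\frac{2}{\kappa_e\nu\varepsilon^2}\left(1-\frac{\langle u(X_e),w\rangle}{v}\right)\ge0 .$$

*Aiming at $X$ gives loss $K(X-X_e)^2/\kappa_e+O(\varepsilon)$. For every admissible velocity, some aim between the player's extreme roots has no larger loss on any of its critical pairs.*

The first two statements follow from (10) and (11). For the third, project $w$ onto the narrow convex cone spanned by the vectors $u(X_e)$, and lengthen the result to norm $v$. Neither step decreases any inner product with a vector $u(X_e)$. If the projection is zero, use any direction in the cone.

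For a cell player, parametrize the interval between its roots affinely by $[-1,1]$, with $1$ at the root of its even pair. By Theorem 3(i), its losses are those of (5), up to $O(\varepsilon)$.

Finally, round the positions and the pursuers' speeds to rationals within $\delta=\varepsilon^6$. Perturbations of order $\delta$ change margins by $O(\varepsilon)$, losses by $O(\varepsilon^4)$, and $\Delta_{PE}$ by $O(\varepsilon^6)$. They are absorbed by the error terms above.

### D. The main result

**Theorem 4.** *Fix rationals $\alpha\in(0,1)$ and $\beta\in(0,1-\alpha)$, and a language $\mathcal L\in\mathrm{EXPTIME}$. A word can be converted in polynomial time into a rational $\delta>0$ and an $N$ vs. $N$ BDDG without commitment, with rational data. All players start in the unit disc, all evaders have speed $\alpha$, and all pursuers have speeds in $[1-\beta,1]$. Moreover:*

(a) *If the word is in $\mathcal L$, the pursuers can capture all evaders by time $T=1+3/(1-\alpha-\beta)$ while keeping every evader at height at least $\delta$.*

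(b) *If the word is not in $\mathcal L$, the evaders can force a breach.*

*Both conclusions persist when each initial position is moved by at most $\delta$. In particular, deciding whether $\mathbf x\in\mathcal R_P$ is EXPTIME-hard. There is $c>0$ such that no deterministic algorithm decides all these instances in time $O(2^{n^c})$, where $n$ is the input length.*

*Proof.* EXPTIME is closed under complement. We can therefore convert the word into $(\Gamma,k)$ so that it belongs to $\mathcal L$ exactly when Duplicator wins. Use the state constructed above.

*Case 1: Duplicator wins.* Let $W$ be the set of vectors of cell margins that are balanced in every cell and whose negative pairs form a safe set. It contains $0$. It is closed, because subsets of safe sets are safe.

Let $f$ now denote the dynamics (5) of all cells together. For every $w\in W$ and every $z$, there is a control $p$ with

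$$w+\theta f(z,p)\in W\quad\text{for all small }\theta>0. \tag{12}$$

To see this, apply Theorem 2 to one cell after another. No cell ever receives a fourth mark, so a pursuer is presented only when at most two pairs of its cell are marked. By the extension property, the agent can keep the set of all marked pairs safe.

Divide the opening into steps of length $h=\varepsilon^2$. After step $j$, the pursuers know the cell evaders' average velocities during that step. By (F2), there are controls $z^j$ whose losses in (5) exceed the actual average losses by at most $O(\varepsilon)$.

The pursuers maintain an auxiliary vector, starting from $\hat g^0=0$. They choose a nearest point $w^j\in W$ to $\hat g^j$ and a control $p^j$ that satisfies (12) for $w^j$ and $z^j$. They set

$$\hat g^{j+1}=\hat g^j+hf(z^j,p^j).$$

The cell pursuers use $p=0$ in step $0$ and $p^j$ in step $j+1$.

Since $w^j$ is a nearest point, (12) gives $\langle\hat g^j-w^j,f(z^j,p^j)\rangle\le0$. Hence

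$$\operatorname{dist}(\hat g^{j+1},W)^2\le\operatorname{dist}(\hat g^j,W)^2+O(h^2).$$

The final distance is $O(\sqrt h)=O(\varepsilon)$. The delay of one step costs only $O(h)$ in total. Thus, at $s=T_2$, the actual cell margins satisfy

$$g_e\ge1+w_e-O(\varepsilon)$$

for some $w\in W$. Let $\mathcal N$ be the set of negative pairs of $w$. It is safe, and by (F1) the pursuer dominates in every cell pair outside $\mathcal N$.

Meanwhile, each switch pursuer aims at its only root, and the remaining pursuers aim at $0$. Consider a switch evader and two of its critical pairs $e,e'$ from different families. For every $X$,

$$\Lambda(X-X_e)^2+\Lambda(X-X_{e'})^2\ge L_-/2.$$

By (F2), at $s=T_2$ we have

$$g_e+g_{e'}\ge-2H+T_2L_-/2-O(\varepsilon)\ge3 .$$

So each switch evader is dominated by all pursuers of its switch, except possibly members of one family.

Every independent set in the dominance graph at $s=T_2$ is therefore $\mathcal N$-free. Since $\mathcal N$ is not fatal, Theorem 3(iv) bounds its size by $N$. Hall's theorem gives a perfect matching. Theorem 1(a) and (F1) now prove (a).

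*Case 2: Spoiler wins.* Each switch evader aims at one fixed root of its switch, and evaders outside cells and switches aim at $0$. For $s\le T_1$, all switch margins are at most

$$-H+L_+T_1+O(\varepsilon)<-1/2.$$

At every multiple of $\varepsilon^3$ in scaled time, the evaders compute the set $\mathcal N$ of cell pairs with $g_e\le-1/2$. If it is fatal, they take the set of $N+1$ players given by Theorem 3(iv). Within this set, the critical pairs of any one evader have a common root $X$. If the evader has no critical pair in the set, take any $X\in I_E$. The evader runs to $(\varepsilon X,0)$. By (F1) and Theorem 1(b), a breach follows.

It suffices to make $\mathcal N$ fatal by time $T_1$. In each cell put $\zeta_i(s)=\int_0^sz_i$. The *stance sparing $P_j$* is

$$(\zeta_{j+1},\zeta_{j+2},\zeta_{j+3},\zeta_j)=(0,-3,-6,-9).$$

Call $P_i$ *squeezed* when $\zeta_{i+1}-\zeta_i=-3$. A stance squeezes the three pursuers that it does not spare.

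Divide $[0,T_1]$ into $R$ rounds of length $162R$. In each round, the evaders of every cell move $\zeta$ linearly to a chosen stance. Then $|z_i|\le9/(162R)$, and so

$$\int_0^{T_1}(z_i^2+z_{i+1}^2)\,ds\le1.$$

A pursuer squeezed at both ends of a round is squeezed throughout it. By (6) and (F2), a squeezed pursuer satisfies

$$g_{2i}+g_{2i+1}\le2-6+1+O(\varepsilon)\le-2, \tag{13}$$

whatever the pursuers have done.

Suppose that $\mathcal N$ is never fatal. By (13), a squeezed pursuer shows exactly one bit at each sampling instant. Its other margin exceeds $-1/2$, so the shown margin is below $-3/2$. Margins have rates $O(\varepsilon^{-2})$ and change by $O(\varepsilon)$ between samples. Hence the bit cannot change while the pursuer remains squeezed.

The evaders now follow Spoiler's winning strategy. They keep his assigned variables in distinct slots. When he names a variable, they choose a free slot, which gives a new question. In each cell, at most three pursuers are shares of the retained questions or the new question, because the cell involves at most three slots. The evaders choose a stance that squeezes all of these shares.

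At the end of the round, the retained questions show their previous values. The new question shows a unique bit, which is taken as Duplicator's answer. Within $3^{n_\Gamma}$ rounds, at most three retained questions falsify a clause.

The evaders keep only these questions. In at most three more rounds they ask about the same variables in new slots, distant from one another and from the kept slots. Such slots exist because each slot rules out five and $k\ge26$. If an answer changes, $\mathcal N$ is fatal by condition 2. Otherwise it is fatal by condition 3. This contradiction proves (b).

Finally, the deterministic time hierarchy theorem gives a language in EXPTIME that cannot be decided in time $O(2^\ell)$ on words of length $\ell$. Its reduction produces inputs of length $n\le\ell^d$ for some $d$ and all large $\ell$. Any positive $c<1/d$ gives the stated lower bound. $\square$

**Theorem 5.** *Given rational speeds, a rational state $\mathbf x$, and rationals $\delta,T>0$, all in binary, there is an algorithm with running time $2^{\mathrm{poly}(n)}$ that has two properties. It accepts whenever the pursuers can capture all evaders by time $T$ while keeping them at height at least $\delta$. It accepts only if $\mathbf x\in\mathcal R_P$. Hence the promise problem of distinguishing outcomes (a) and (b) of Theorem 4 is EXPTIME-complete.*

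*Proof.* See Appendix B. $\square$

**Remark 2.** Theorem 4 excludes any description of $\mathcal R_P$, valid for all $N$, that can be evaluated in polynomial time. Unless $\mathrm{NP}=\mathrm{EXPTIME}$, it also excludes an exact criterion that asks for the existence of a polynomial-size assignment, coalition structure, or switching schedule that can be checked in polynomial time.

## V. Examples

*Example 1.* Apply Theorem 2 with $g=0$ and $z=(1,\tfrac12,0,-\tfrac12)$. The procedure may present $P_0,P_1,P_2$ in this order. Suppose that the agent marks pairs $0,3,5$. The resulting control is $p=(\tfrac12,1,0,-\tfrac12)$, and

$$\dot g=\big(-\tfrac14,\;0,\;\tfrac14,\;-3,\;0,\;-\tfrac34,\;0,\;\tfrac{15}4\big).$$

The final blocks are $\{0,2\}$, $\{1\}$, $\{3,5,7\}$, $\{4\}$, and $\{6\}$. Only the marked pairs become negative, and $P_3$ keeps both of its pairs. Note that $P_1$ copies $E_0$, which is not one of its two targets.

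*Example 2.* The following polynomials give an isolated cell satisfying the equality in Theorem 3(i):

$$Q_P=X^2+\mu X+\tfrac23c-\tfrac1{12},\qquad Q_E=X^2+3\big(X-\tfrac23a\big)^2+\tfrac23b.$$

Here $\mu,c\in\{-1,1\}$ and $(a,b)\in\{(\pm1,0),(0,\pm1)\}$. A pair is critical exactly when $b-\mu a=c$, and its root is $\tfrac23a+\tfrac16\mu$. A pursuer has $K=1$ and roots $2/3$ apart. An evader has $K=4$ and roots $1/3$ apart. Thus $K(X_e-X_{e'})^2=4/9$ for all eight players. By (10), they all see their two aimpoints under the same angle, to leading order.

## VI. Extensions

The Game of Degree remains hard when it is known that the border can be defended.

**Corollary 1.** *Fix a rational $\alpha\in(0,1)$ and $C>1$. Approximating the Value (2) within a factor $C$ is EXPTIME-hard on states promised to lie in $\mathcal R_P$. This holds for equal teams in which all evaders have speed $\alpha$, one pursuer has speed $2$, and all other pursuers have speeds in $(\alpha,1]$.*

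*Proof.* Choose rationals $\beta$ and $\gamma$ with

$$\frac{\alpha}{1-\beta}<\gamma<1,\qquad \frac{\gamma-\alpha}{1-\alpha^2}<\frac{\alpha}{4C^2}.$$

Take an instance from Theorem 4. By (8), its evaders lie within $O(\varepsilon)$ of a fixed point of height $y_0=\alpha\sqrt{1-\alpha^2}$. Add a pursuer $P^*$ of speed $2$ at a distance between $y_0/8$ and $y_0/4$ from that point. Throughout the opening, $P^*$ dominates all the old evaders but cannot reach them.

Add an evader $E^*$ at a rational point within distance $1$ of $L(\sqrt{1-\gamma^2},\gamma)$, where $L$ is a large constant multiple of $N$. In this proof, $O(1)$ depends only on $\alpha$ and $C$. By (3), every old pursuer dominates $E^*$ throughout the opening, and the pair $(P^*,E^*)$ has $\underline y\ge\alpha L/2-O(1)$.

The new state is always in $\mathcal R_P$. Indeed, let the switch pursuers play as in Case 1. Apply Theorem 3(iv) with $\mathcal N$ equal to the set of all cell pairs. It shows that, after the opening, independent sets in the old dominance graph have size at most $N+1$. By König's theorem that graph has a matching of size $N-1$. The remaining old evader is assigned to $P^*$, and $E^*$ is assigned to the remaining old pursuer.

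If Duplicator wins, the old pursuers capture the old evaders and $P^*$ captures $E^*$. Hence $V\ge\alpha L/2-O(1)$.

If Spoiler wins, let the old evaders play as in Case 2. Those not selected for the final run then head straight down. By Theorem 1(b), a winning pursuer strategy must spend $P^*$ on an old evader. So an old pursuer captures $E^*$.

Let $E^*$ run straight through the lowest point of its Apollonius disc for a pursuer of speed $1$ at the origin. It reaches that point at some time $t^*$. The function $|E^*(t)|-t$ decreases at rate at least $1-\alpha$ and vanishes at $t^*$. An old pursuer can capture $E^*$ only when this function is at most $1$, so capture occurs no earlier than $t^*-1/(1-\alpha)$. Therefore

$$V\le\frac{\gamma-\alpha}{1-\alpha^2}L+N+O(1).$$

For large $L/N$, the two bounds differ by a factor greater than $C^2$. $\square$

**Remark 3.** The construction uses an unbounded number of players, slightly different pursuer speeds, and an exponentially small $\delta$. It does not settle the complexity for exactly identical pursuers, for a fixed $N$, or for inverse-polynomial $\delta$. The gap in Corollary 1 relies on the requirement in (2) that no breach occur.

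## VII. Conclusions

For teams of equal size, commitment to an initial assignment makes border defense solvable in polynomial time. Without commitment, the exact game is EXPTIME-hard, even with a straight border, no obstacles, identical evaders, and nearly identical faster pursuers. The difficulty comes from pursuers who keep two targets available at once, because the evaders can repeatedly force and release their choices. Efficient methods for large engagements must therefore restrict the strategies or the initial states, or accept an approximation.

## VIII. Appendix

### A. Proof of Theorem 3

We first draw a diagram in which pursuers are parabolas and evaders are points. A pair will be covered, critical, or uncovered according as the point lies above, on, or below the curve. The number $\Lambda$ is a sufficiently large polynomial in $|\Gamma|$, chosen last. The symbol $\Pi$ denotes a polynomial bound that does not depend on $\Lambda$.

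*A layered graph.* Number the cells $1,\dots,m$. A *test* on a cell is the empty set, a single cell pair, or the two pairs of one pursuer. There is a layered directed graph of polynomial size, whose arcs in layer $j$ carry tests on cell $j$, such that $\mathcal N$ is fatal exactly when some path through all $m$ layers has all its tests contained in $\mathcal N$.

To build it, use a separate path for each pursuer in condition 1. Use a separate subgraph for each choice of questions and bits in conditions 2 and 3. These questions have no cell in common, so at most one pair is tested in each layer. At most eight nodes per layer record the running parities. Keep only the arcs on paths from zero parities to the required parities.

*Sites.* Put gate $i$ at $X=2i$ for $1\le i\le2m$, switch $i$ at $X=-i$ for $1\le i<2m$, and cell $j$ at $X=4j-1$. Associate the *triple* $(-i,2i,2i+2)$ with switch $i$, and the triple $(4j-2,4j-1,4j)$ with cell $j$.

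Let $\mathcal I$ be the set of intervals whose endpoints lie in a common triple. Any two of them are nested or have disjoint interiors. For $I=[a,b]$ put $\pi_I=(X-a)(X-b)$. For a large polynomial $A$ and each triple $F$, define

$$Y=A\sum_{I\in\mathcal I}\min(\pi_I,0),\qquad q_F=A\sum_{I\in\mathcal I,\ I\supseteq F}\pi_I .$$

Then

$$\frac{q_F-Y}{A}=\sum_{I\supseteq F}\max(\pi_I,0)+\sum_{I\not\supseteq F}\max(-\pi_I,0).$$

An interval of $\mathcal I$ with a site of $F$ in its interior contains $F$. Hence $q_F=Y$ at the three sites of $F$. At every other site, one of the three intervals of $F$ contributes at least $1$, so $q_F\ge Y+A$ there.

Each curve belonging to $F$ will be $q_F$ plus a quadratic that is polynomially bounded independently of $A$. Each point will lie within a bounded distance of the graph of $Y$, at or within $\Lambda^{-1/2}$ of its site. For large $A$ and $\Lambda$, the curves of $F$ thus pass at least $1$ above all points at sites outside $F$.

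*Cells.* For cell $j$ with triple $F$, let $K_F$ be the leading coefficient of $q_F$, and put

$$x=X-(4j-1),\qquad \omega=\frac{\sqrt{\Lambda/K_F}}{\Lambda-K_F}. \tag{14}$$

Write $[\mu,c]$ for the curve $q_F+\mu x+c\omega$. Write $(a,b)$ for the point at $x=a\omega$ that lies $b\omega$ above $q_F$. This point is above $[\mu,c]$ exactly when $b-\mu a>c$.

The four cell evaders are

$$\mathsf w=(-1,0),\qquad \mathsf n=(0,1),\qquad \mathsf e=(1,0),\qquad \mathsf s=(0,-1).$$

The four cell pursuers are $[\pm1,\pm1]$. Their incidences form the required cycle of eight pairs. Add the eight *guard* curves $[0,\pm\frac12]$, $[\pm1,0]$, and $[\pm2,\pm\frac32]$, each carrying five pursuers.

Give each test the parameters $(\mu_1,\mu_2,c_0)$ of Table I. The tests for the two pursuers with $\mu=-1$ are obtained by reflecting $x$.

**Table I. Tests on a cell**

| Tested pairs | $(\mu_1,\mu_2,c_0)$ | Evaders not covered by available guards |
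|---|---|---|
| none | $(3,3,\frac14)$ | all |
| $[1,-1]$ with $\mathsf s$ | $(0,1,-2)$ | $\mathsf s$ |
| $[1,-1]$ with $\mathsf e$ | $(1,2,-2)$ | $\mathsf e$ |
| $[1,-1]$ with both | $(1,1,-2)$ | $\mathsf s,\mathsf e$ |
| $[1,1]$ with $\mathsf w$ | $(0,1,\frac14)$ | $\mathsf w,\mathsf s,\mathsf e$ |
| $[1,1]$ with $\mathsf n$ | $(1,2,\frac14)$ | $\mathsf n,\mathsf s,\mathsf e$ |
| $[1,1]$ with both | $(1,1,\frac14)$ | all |

For each arc $t$ of layer $j$, choose $c_t$ within $1/8$ of the value $c_0$ of its test, with different arcs at least $1/\Pi$ apart. Place a point, called a *row*, at height $Y-\mu_2+c_t\omega$ at gate $2j-1$. Place another row at height $Y+\mu_1+c_t\omega$ at gate $2j$.

Call a curve of this cell *available for $t$* if it passes above both rows. This means that $\mu_1\le\mu\le\mu_2$, and that $c>c_t$ when $\mu$ is an endpoint of this range. The last column of Table I follows from the inequality $b-\mu a>c$.

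Let $\mathcal C(t)$ consist of all pursuers on available curves and the evaders in that last column. It contains no covered pair, and its cell pairs are exactly the tested pairs. Including any other cell evader would exclude five guard pursuers and gain at most four evaders. This proves the following statement.

$(\ast)$ *An $\mathcal N$-free set of cell evaders and available pursuers has at most $|\mathcal C(t)|$ members. Equality is possible exactly when the test of $t$ is contained in $\mathcal N$.*

*Switches.* The evaders of switch $i$ are at $(-i,Y(-i))$. An *option* of this switch is a pair of rows, belonging to an arc $t$ at gate $i$ and an arc $t'$ at gate $i+1$. We require $t'=t$ when $i$ is odd, and that $t'$ start where $t$ ends when $i$ is even.

Each option has one family, with curve $q_F+\varphi$, where $F$ is the switch's triple. The quadratic $\varphi$ vanishes at $-i$. At each of the two gates, the curve passes just above the named row and below all higher rows.

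The value $\varphi(2i)$ can vary in an interval of length $\Lambda^{-1/2}/\Pi$ while staying that far from every row. The slope $\varphi'(-i)$ is an affine function of this value, with coefficient $(3i+2)/(6i)\ge1/2$. Choosing the values one at a time, and enlarging $\Pi$, we make the slopes of different options differ by at least $\Lambda^{-1/2}/\Pi$.

*Multiplicities.* Let $D$ exceed the total number of cell players and guards. Each row carries $2D$ evaders, except at gates $1$ and $2m$, where it carries $D$. Rank the rows of each gate from the bottom, starting at $1$.

An option whose rows have ranks $r,r'$ receives

$$B-D(r+r')-|\mathcal C(t)|\quad(i\text{ odd}),\qquad B-D(r+r')\quad(i\text{ even})$$

pursuers. Here $B$ exceeds every subtracted amount, and also exceeds the total number of row evaders, cell players, and guards. Let $S$ be the number of pursuers placed so far, and give each switch $S$ evaders. Define

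$$N+1=(2m-1)(S+B).$$

Each team now has at most $N$ players. Fill both teams to $N$, using curves $X^2-\text{const}$ far below all points and points far above all curves. All these numbers are polynomially bounded.

*Proof of (iv).* Let $\mathcal S$ be $\mathcal N$-free with at least $N+1$ players. It contains members of both teams, so it contains no filler.

A switch contributes at most $S+B$ players to $\mathcal S$. It contributes at most $S$ unless $\mathcal S$ contains one of its evaders and meets exactly one of its families. Fewer than $B$ players of $\mathcal S$ lie outside the switches. Hence $\mathcal S$ selects exactly one option at every switch.

Suppose that the two options at an interior gate name ranks $r$ and $r'$. All higher rows are covered, so this gate contributes at most

$$2D\min(r,r')=D(r+r')-D|r-r'|.$$

An end gate contributes at most $Dr$. Let $t_j$ be the arc selected at switch $2j-1$, and let $\mathcal S_j$ be the part of $\mathcal S$ in cell $j$ and its guards. Summing gives

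$$|\mathcal S|\le N+1+\sum_{j=1}^m\big(|\mathcal S_j|-|\mathcal C(t_j)|\big). \tag{15}$$

This bound improves by at least $D$ if two options name different rows at a common gate, or if a named row is absent from $\mathcal S$. By the choice of $D$, neither can happen.

Thus $t_1,\dots,t_m$ form a path, and $\mathcal S_j$ uses only curves available for $t_j$. By $(\ast)$, each term of the sum in (15) is nonpositive, so all are zero. Therefore $|\mathcal S|=N+1$, all tests on the path are contained in $\mathcal N$, and $\mathcal N$ is fatal.

Conversely, take a path whose tests are contained in $\mathcal N$. Take all switch evaders, the families of the corresponding options, all rows up to the named ones, and the sets $\mathcal C(t_j)$. This set is $\mathcal N$-free and has $N+1$ players. No two of its cell pairs share an evader.

*The polynomials.* Every nonincident point and curve are at vertical distance at least $\Lambda^{-1/2}/\Pi$. Give an evader at the point $(\xi,\eta)$ the polynomial

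$$Q_E=q_F+(\Lambda-K_F)(X-\xi)^2+\eta-q_F(\xi),$$

where $F$ is a triple containing its site. For a filler, use any triple. For a curve $Q$ with leading coefficient $K$,

$$Q_E-Q=(\Lambda-K)(X-\xi)^2+\chi(X-\xi)+\eta-Q(\xi),\qquad \chi=q_F'(\xi)-Q'(\xi).$$

Here $|\chi|\le\Pi$. The minimum is attained at $\xi-\chi/(2(\Lambda-K))$.

Lower the curve of each family and each cell pursuer by $\chi^2/(4(\Lambda-K))$, where $\chi$ is evaluated at an incident point. For a cell pursuer, $\chi^2=1$ at both of its points. Take the resulting curves, and the other curves unchanged, as the polynomials $Q_P$. The incident pairs are now critical.

Put $I_E=[\xi-\Pi/\Lambda,\ \xi+\Pi/\Lambda]$. This interval contains the minimizer of every $Q_E-Q_P$. On it, $Q_E-Q_P$ differs from $\eta-Q(\xi)$ by at most a constant times $\Pi^2/\Lambda$. For large $\Lambda$ this proves (iii), and it shows that no other pair is critical.

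The root of a family is $-i+\varphi'(-i)/(2\Lambda)$, up to an error of at most $\Pi^2/\Lambda^2$. The separation of the slopes therefore gives (ii).

Finally, the root for a cell pursuer $[\mu,c]$ and an incident point $(a,b)$ is at

$$x=a\omega+\frac{\mu}{2(\Lambda-K_F)}.$$

A pursuer's roots are $\omega$ apart, and an evader's roots are $1/(\Lambda-K_F)$ apart. By (14),

$$K_F\,\omega^2=\frac{\Lambda}{(\Lambda-K_F)^2}\ge\frac1\Lambda,$$

which proves (i). $\square$

### B. Proof of Theorem 5

Let $a<1$ be the largest speed ratio and $\bar v$ the largest speed. Choose a rational $h$ of polynomial bit length such that

$$\rho:=2h(T+h+\bar v)<(1-a)\delta/6 .$$

Consider the following finite game with $\lceil T/h\rceil$ rounds. In each round, first the evaders and then the pursuers move. A player of speed $v$ moves by a vector of $h^2\mathbb Z^2$ of length at most $hv$. The pursuers may then remove disjoint pursuer-evader pairs at distance at most $\rho$. They win if all evaders are removed and none is ever below height $\delta/2$.

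This game has $2^{\mathrm{poly}(n)}$ positions and is solved by backward induction. The algorithm accepts if the pursuers win it. Every admissible displacement over time $h$ is within $2h^2$ of a legal move. Thus a continuous path can be followed by legal moves with total error at most $2h(T+h)$.

Suppose that the pursuers have a strategy with deadline $T$ and margin $\delta$. Feed it the linear interpolation of the evaders' discrete moves, and follow its response by legal moves. A pair captured during a round is within $\rho$ at the end of that round, and the evader is above height $\delta/2$. So the algorithm accepts.

Conversely, suppose that the pursuers win the finite game. They follow the real evaders by discrete ones and execute their winning responses one round late. Any part of a pursuer's path below the border is reflected upward, which does not increase its distance to an evader. Each real evader stays within $\rho$ of its latest discrete position, and hence above the border.

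When the response that removes a pair has been executed, the two real players are within $2\rho$ of each other, and the evader has height at least $\delta/2-\rho$. Their Apollonius disc lies within $2\rho/(1-a)$ of the evader, so the pursuer dominates. It completes the capture as in Theorem 1(a). Hence $\mathbf x\in\mathcal R_P$. $\square$
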